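\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{appendix}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\mR}{\mathbb R}
\newcommand{\mZ}{\mathbb Z}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\ve}{\varepsilon}
\newcommand{\bA}{\underline{A}}
\newcommand{\Of}{\mathcal O_f}
\newcommand{\hOf}{\hat{\mathcal O}_f}
\newcommand{\Kp}{\mathcal K_p}
\newcommand{\hKp}{\hat{\mathcal K}_p}
\newcommand{\hWf}{\hat\Xi_f}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Ex}{Example}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Consistency of Subspace Algorithms for Over-Differenced Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

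\begin{abstract}
{\em Canonical variate analysis (CVA)} estimates a linear state space model by regressing future observations on $p$ past ones. For an over-differenced series the covariance matrix of the past becomes singular in the limit $p\to\infty$. Bauer (2025) showed that CVA nevertheless is consistent, with sampling error $O(\sqrt{p^5(\log T)/T})$ for sample size $T$ and $p=o(T^\delta)$, $\delta<0.2$.
\\
We give a short proof that uses no bound on the eigenvalues of this matrix, no results on long autoregressions and no perturbation theory for eigenspaces. The data are expressed through one lagged state and the subsequent innovations. In these coordinates a single least squares inequality controls the estimated state.
\\
The proof also gives more. The sampling error is $O(p\sqrt{(\log T)/T})$, consistency holds whenever $p\to\infty$ and this bound tends to zero, and the spectral zeros may have any location and multiplicity.
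\end{abstract}

\begin{keyword}
Over-differencing \sep state space systems \sep subspace algorithms \sep reduced rank regression
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:Intro}

Among the subspace algorithms, the {\em Canonical Variate Analysis (CVA)} of \citet{Larimore1983} is the standard choice for time series without observed inputs \citep[see][for a survey]{Bauer2005}. It uses a few regressions to estimate the matrices of a system
\begin{equation}\label{eq:ss}
y_t=C_\circ x_t+\ve_t,\qquad x_{t+1}=A_\circ x_t+B_\circ\ve_t,\qquad t\in\mZ,
\end{equation}
with observed output $y_t\in\mR^s$ and unobserved state $x_t\in\mR^n$. As usual, the system is taken to be minimal and stable, and the white noise $\ve_t$ has variance $\Omega>0$. The transfer function is $k(z)=I_s+zC_\circ(I_n-zA_\circ)^{-1}B_\circ$.

The classical theory \citep[for example,][]{BDS1999} requires all eigenvalues of $\bA=A_\circ-B_\circ C_\circ$ to lie strictly inside the unit circle. Differencing all components of a co-integrated series, or taking unnecessary seasonal differences, moves some of them onto the circle. The spectral density then has zeros, and the covariance matrix $\Gamma_p$ of $p$ consecutive observations becomes ill-conditioned as $p$ grows.

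\citet[Theorem~1]{Bauer2025} proved that CVA remains consistent for simple zeros at frequency zero. His proof extends to vector processes both the eigenvalue bound $\lambda_{min}(\Gamma_p)^{-1}=O(p^2)$ of \citet{Palma2003} and the results of \citet{Poskitt2007} on long autoregressions. It then follows the error in the autoregressive coefficients through the algorithm, using coefficient bounds from the Levinson--Whittle recursion and the differentiability of Cholesky factors and of eigenspaces \citep{Chatelin1993}. We know of no other proof.

This paper shows that these steps can be dispensed with. The ill-conditioning affects the regression coefficients, but the later stages of CVA use only the fitted values. These can be bounded directly, once all variables are written in terms of a lagged state and the subsequent innovations. Apart from linear algebra and basic probability, we use only the ergodic theorem and a general martingale inequality of \citet{Bercu2008}, which is stated in the Appendix together with its short proof.

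The individual devices are known. \citet{Tsiamis2019} and \citet{He2025} use the same decomposition of the past outputs to bound their sample covariance from below, for Gaussian noise and stable $\bA$. Studying least squares through a Gram matrix close to the identity is familiar from \citet{Cohen2013} and, for linear systems, from \citet{Jedra2020}. Bounding the fitted values of a reduced rank regression by comparison with the true coefficient, with no condition on the design, is the approach of \citet{Bunea2011}. Our contribution is to combine these devices so that the spectral zeros drop out of the analysis of the sampling error.

\section{Canonical variate analysis}\label{sec:CVA}

We follow the notation of \citet{Bauer2025}. For integers $f,p\ge n$ let
$$
Y_t^+=(y_t',\dots,y_{t+f-1}')',\qquad Y_t^-=(y_{t-1}',\dots,y_{t-p}')',\qquad \Gamma_p=\mE Y_t^-(Y_t^-)',
$$
and write $\la a_t,b_t\ra=T^{-1}\sum_{t=p+1}^Ta_tb_t'$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm and $\|\cdot\|_F$ the Frobenius norm. The state basis is fixed by a selector matrix $S_f\in\mR^{n\times fs}$ such that $S_f\Of=I_n$, where $\Of=(C_\circ',A_\circ'C_\circ',\dots,(A_\circ^{f-1})'C_\circ')'$.

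The variance $P=\mE x_tx_t'$ is positive definite by minimality. The matrices $\Gamma_p$ and $\mE Y_t^+(Y_t^+)'$ are positive definite as well, because each $y_t$ is the sum of $\ve_t$ and a linear function of earlier noise terms. Let $x_t(p)=\Kp Y_t^-$ be the best linear approximation of $x_t$ by $Y_t^-$. By \eqref{eq:ss}, $Y_t^+-\Of x_t$ is a linear function of $\ve_t,\dots,\ve_{t+f-1}$. Hence
\begin{equation}\label{eq:reg}
Y_t^+=\beta Y_t^-+N_t^+,\qquad \beta=\Of\Kp,\qquad \mE N_t^+(Y_t^-)'=0 .
\end{equation}
In particular, $\beta$ has rank at most $n$ and $S_f\beta=\Kp$.

With the weight $\hWf=\la Y_t^+,Y_t^+\ra^{-1/2}$, the algorithm proceeds as follows.
\begin{enumerate}
\item Find a matrix $\tilde\beta$ that minimizes
$$
\ell(b)=\frac1T\sum_{t=p+1}^T\|\hWf(Y_t^+-bY_t^-)\|^2
$$
among all $b$ of rank at most $n$. Factor it as $\tilde\beta=\hOf\hKp$ with $S_f\hOf=I_n$, so that $\hKp=S_f\tilde\beta$. Put $\hat x_t=\hKp Y_t^-$.
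\item Put $\hat C=\la y_t,\hat x_t\ra\la\hat x_t,\hat x_t\ra^{-1}$ and $\hat\ve_t=y_t-\hat C\hat x_t$.
\item Put $\hat A=\la\hat x_{t+1},\hat x_t\ra\la\hat x_t,\hat x_t\ra^{-1}$ and $\hat B=\la\hat x_{t+1},\hat\ve_t\ra\la\hat\ve_t,\hat\ve_t\ra^{-1}$.
\end{enumerate}
The first step is the usual truncated singular value decomposition (SVD). Indeed, the unrestricted least squares estimate $\hat\beta$ satisfies
$$
\ell(b)=\ell(\hat\beta)+\|\hWf(\hat\beta-b)\la Y_t^-,Y_t^-\ra^{1/2}\|_F^2,
$$
and truncating an SVD after $n$ terms gives a best approximation of rank at most $n$ in the Frobenius norm \citep{Eckart1936}. Two minor variants of the algorithm are covered at the end of the Appendix.

Let $(A_p,B_p,C_p)$ denote the result of steps 2 and 3 when $\hat x_t$ is replaced by $x_t(p)$ and sample moments by expectations. The estimation error then splits into a sampling error, such as $\hat A-A_p$, and a bias, such as $A_p-A_\circ$.

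\begin{Ex}\label{ex:one}
Let $s=1$, $\Omega=1$ and $y_t=\ve_t-\ve_{t-1}$. Then $Y_t^-=Jw_t$, where $w_t=(\ve_{t-1},\dots,\ve_{t-p-1})'$ and $J$ is the $p\times(p+1)$ differencing matrix. The smallest eigenvalue of $\Gamma_p=JJ'$ is of order $p^{-2}$. However,
$$
\la Y_t^-,Y_t^-\ra-\Gamma_p=J\big(\la w_t,w_t\ra-I\big)J'.
$$
The error in the sample covariance is therefore small in those directions in which $\Gamma_p$ is small. Relative to $\Gamma_p$ it is no larger than for white noise. \qed
\end{Ex}

\section{Consistency of the Estimates}\label{sec:res}

Put $Q_T=\sqrt{(\log T)/T}$. Bounds and limits for sample quantities are meant almost surely.

\begin{Assumption}\label{ass:dgp}
The process $(y_t)_{t\in\mZ}$ is the stationary solution of \eqref{eq:ss}, where:
\begin{enumerate}
\item[(i)] The system is minimal, the eigenvalues of $A_\circ$ have modulus less than one, and $S_f\Of=I_n$.
\item[(ii)] The noise is strictly stationary and ergodic. With $\F_t=\sigma(\ve_\tau:\tau\le t)$ it satisfies $\mE(\ve_t|\F_{t-1})=0$, $\mE(\ve_t\ve_t'|\F_{t-1})=\Omega>0$ and $\mE\|\ve_t\|^4<\infty$.
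\item[(iii)] $\det k(z)\ne0$ for $|z|<1$.
\end{enumerate}
\end{Assumption}

Parts (i) and (ii) are the standing conditions of \citet{Bauer2025}. Part (iii) is weaker than his condition on $k(z)$, as it places no restriction on zeros on the unit circle.

To carry Example~\ref{ex:one} over to general systems, define
$$
W_t=(x_{t-p}',\ve_{t-p}',\dots,\ve_{t+f-1}')',\qquad
\Sigma=\mE W_tW_t'=\diag(P,\Omega,\dots,\Omega),
$$
and $w_t=\Sigma^{-1/2}W_t$. By \eqref{eq:ss}, each of $y_{t-p},\dots,y_{t+f-1}$ is a linear function of $w_t$. Unlike $\|\Gamma_p^{-1}\|$, the norm $\|\Sigma^{-1}\|$ does not depend on $p$.

We need one lemma for each of the two errors. All proofs are in the Appendix.

\begin{Lemma}\label{lem:gram}
Under Assumption~\ref{ass:dgp} (i) and (ii), for fixed $f$,
$$
\|\la w_t,w_t\ra-I\|=O(pQ_T)\qquad\text{uniformly in }p\le\sqrt T .
$$
\end{Lemma}

\begin{Lemma}\label{lem:state}
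Under Assumption~\ref{ass:dgp}, $\mE\|x_t-x_t(p)\|^2\to0$ as $p\to\infty$.
\end{Lemma}

Lemma~\ref{lem:gram} is a version of the classical uniform rates for sample autocovariances \citep{An1982}. Lemma~\ref{lem:state} expresses the known fact that under (iii) the system is the Wold representation \citep[Chapter~1]{HanDei}. We prove both directly.

\begin{thm}\label{thm:cons}
Let Assumption~\ref{ass:dgp} hold, let $f\ge n$ be fixed, and let $p=p(T)\to\infty$ with $pQ_T\to0$. Then, almost surely, the CVA estimates are well defined for all large $T$, and
\begin{align}
\max\{\|\hat A-A_p\|,\|\hat B-B_p\|,\|\hat C-C_p\|\}&=O\big(p\sqrt{(\log T)/T}\big),\label{eq:samp}\\
\max\{\|A_p-A_\circ\|,\|B_p-B_\circ\|,\|C_p-C_\circ\|\}&\to0.\label{eq:bias}
\end{align}
Hence $\hat C\hat A^j\hat B\to C_\circ A_\circ^jB_\circ$ almost surely for every $j\ge0$.
\end{thm}

A different factorization of $\tilde\beta$ changes $(\hat A,\hat B,\hat C)$ only by a change of state basis. The last statement therefore does not depend on $S_f$.

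\addtocounter{Ex}{-1}
\begin{Ex}[{\bf continuation}]
Here $(A_\circ,B_\circ,C_\circ)=(0,-1,1)$, and \citet{Bauer2025} computes $A_p=-1/(p(p+1))$, $B_p=-p/(p+1)$ and $C_p=1$. By Theorem~\ref{thm:cons} the total error is $O(pQ_T+p^{-1})$. For $p$ of order $Q_T^{-1/2}$ this is $O((\log T/T)^{1/4})$. The best that can be obtained from the bound $p^{5/2}Q_T+p^{-1}$ is $O((\log T/T)^{1/7})$. \qed
\end{Ex}

Theorem~1 and Corollary~1 of \citet{Bauer2025} are, respectively, cases (a) and (b) of the following statement.

\begin{corollary}\label{cor:bauer}
Let Assumption~\ref{ass:dgp} (i) and (ii) hold, let $f\ge n$ be fixed, and let $p\to\infty$ with $p=o(T^\delta)$, $0<\delta<0.2$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $k(z)=M\diag((1-z)I_c,I_{s-c})M'\tilde k(z)$, where $0<c\le s$, $M$ is orthogonal, and the rational function $\tilde k(z)$ has neither poles nor zeros in $|z|\le1$.
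\item[(b)] For some integer $S\ge1$, all zeros of $\det k(z)$ in $|z|\le1$ satisfy $z^S=1$.
\end{enumerate}
Then all conclusions of Theorem~\ref{thm:cons} hold. In particular, the left side of \eqref{eq:samp} is $O(\sqrt{p^5(\log T)/T})$.
\end{corollary}

Indeed, in case (a) we have $\det k(z)=(1-z)^c\det\tilde k(z)$, so (iii) holds in both cases. Moreover $pQ_T\le p^{5/2}Q_T\to0$.

\section{Conclusions}\label{sec:concl}

The consistency of CVA for over-differenced processes follows from one least squares inequality and two elementary lemmas. Ordinary, seasonal and repeated differencing are covered by the same argument. The zeros of the transfer function enter only in Lemma~\ref{lem:state}, that is, only through the bias.

We do not claim that the factor $p$ in \eqref{eq:samp} is optimal, and we do not treat the asymptotic distribution. The bias in Example~\ref{ex:one} is still of order $p^{-1}$, which exceeds $T^{-1/2}$ for every $p$ admitted by Theorem~\ref{thm:cons}. The recommendation of \citet{Bauer2025} to base inference on the undifferenced series is thus unaffected.

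\begin{appendices}

\section*{Proof of Lemma~\ref{lem:gram}}

We use Theorem~2.1 of \citet{Bercu2008}. If $S=\sum_\tau\xi_\tau$ is a finite sum of square integrable martingale differences and $V=\sum_\tau(\xi_\tau^2+\mE(\xi_\tau^2|\F_{\tau-1}))$, then for all $a,b>0$\footnote{For completeness: $e^{u-u^2/2}\le1+u+u^2/2$ holds for all real $u$, since the derivative of $\log(1+u+u^2/2)-u+u^2/2$ has the sign of $u$. Taking $u=\lambda\xi_\tau$ and conditioning successively gives $\mE\exp(\lambda S-\lambda^2V/2)\le1$. Now apply Markov's inequality with $\lambda=\pm a/b$.}
\begin{equation}\label{eq:BT}
\mP(|S|\ge a,\ V\le b)\le2\exp(-a^2/(2b)).
\end{equation}

The vector $W_t$ has dimension $n+(p+f)s=O(p)$, and $\|\Sigma^{-1}\|$ does not depend on $p$. It therefore suffices to show that the entries of $\la W_t,W_t\ra-\Sigma$ are uniformly $O(Q_T)$.

Outside the upper left $n\times n$ block, each entry of $\sum_{t=p+1}^T(W_tW_t'-\Sigma)$ is a sum $S$ of terms
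$$
\xi_\tau=\ve_{\tau,i}v_\tau-\mE\ve_{\tau,i}v_\tau .
$$
Here $v_\tau$ is a component of $\ve_{\tau-j}$ or of $x_{\tau-j}$ for a fixed $j\ge0$, and $1\le\tau-j\le\tau\le T+f$. These terms are martingale differences by (ii), because $x_\tau$ is $\F_{\tau-1}$-measurable. Put
$$
m_\tau=\|\Omega\|^2+\|x_\tau\|^4+\|\ve_\tau\|^4+\mE(\|\ve_\tau\|^4|\F_{\tau-1}).
$$
This sequence is stationary, ergodic and, by stability, integrable. Since $\xi_\tau^2\le\|\ve_\tau\|^4+v_\tau^4+2\|\Omega\|^2$, both $\xi_\tau^2$ and $\mE(\xi_\tau^2|\F_{\tau-1})$ are at most $m_\tau+m_{\tau-j}$. The ergodic theorem thus gives a constant $\kappa$ such that, almost surely for large $T$ and for all these sums at once,
\begin{equation}\label{eq:V}
V\le4\sum_{\tau=1}^{T+f}m_\tau\le\kappa T .
\end{equation}
Over all $p\le\sqrt T$ there are $O(T^{3/2})$ such sums. For $a=\sqrt{6\kappa T\log T}$ and $b=\kappa T$ the right side of \eqref{eq:BT} is $2T^{-3}$. By the Borel--Cantelli lemma, $S/T=O(Q_T)$ uniformly. As $p/T=O(Q_T)$, the claim follows for these entries.

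The upper left block is $\hat P=T^{-1}\sum_{\tau=1}^{T-p}x_\tau x_\tau'$. Average the identity
$$
x_{\tau+1}x_{\tau+1}'=(A_\circ x_\tau+B_\circ\ve_\tau)(A_\circ x_\tau+B_\circ\ve_\tau)'
$$
over the same range. The terms containing $\ve_\tau$ have just been treated. The left side differs from $\hat P$ by two boundary terms, which are $O(T^{-1/2})$ because \eqref{eq:V} gives $\|x_\tau\|^4\le\kappa T$ for $1\le\tau\le T$. Therefore
$$
\hat P-A_\circ\hat PA_\circ'=B_\circ\Omega B_\circ'+O(Q_T)=P-A_\circ PA_\circ'+O(Q_T).
$$
By stability the linear map $X\mapsto X-A_\circ XA_\circ'$ is invertible, so $\hat P-P=O(Q_T)$. \qed

\section*{Proof of Lemma~\ref{lem:state}}

The projections $x_t(p)$ converge in mean square to the projection of $x_t$ onto the closed span of $y_{t-1},y_{t-2},\dots$. So it suffices to show that every square integrable $\zeta$ orthogonal to these variables is orthogonal to $x_t$.

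Put $g_j=\mE\zeta x_{t-j}$ for $j\ge0$. From $x_{\tau+1}=\bA x_\tau+B_\circ y_\tau$ we get
$$
g_j=\bA g_{j+1}.
$$
Also $g_j=\sum_{i\ge0}A_\circ^iB_\circ\,\mE\zeta\ve_{t-j-1-i}\to0$, because $\sum_i\|A_\circ^i\|<\infty$ and $\mE\zeta\ve_{t-j}\to0$ by Bessel's inequality. Finally, (iii) and the identity $\det k(z)=\det(I_n-z\bA)/\det(I_n-zA_\circ)$ show that the eigenvalues of $\bA$ have modulus at most one.

Choose a complex basis in which $\bA$ is upper triangular. The modulus of the last coordinate of $g_j$ is then nondecreasing in $j$ and tends to zero, so this coordinate vanishes for all $j$. The same argument now applies to the preceding coordinate, and so on. Hence $g_0=0$. \qed

\section*{Proof of Theorem~\ref{thm:cons}}

Write $\la w_t,w_t\ra=I+R$ and $\eta=\|R\|$. Fix a sample path on which Lemma~\ref{lem:gram} holds, so that $\eta=O(pQ_T)\to0$. The rest of the argument is deterministic.

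\medskip\noindent{\em Coordinates.}
There are non-random matrices, depending on $p$, such that
$$
Y_t^-=Jw_t,\qquad Y_{t+1}^-=J_+w_t,\qquad y_t=Hw_t,\qquad N_t^+=Nw_t .
$$
Since $\mE w_tw_t'=I$, stationarity and \eqref{eq:reg} give
\begin{equation}\label{eq:pop}
JJ'=J_+J_+'=\Gamma_p,\qquad NJ'=0,\qquad \|N\|_F^2\le\mE\|Y_t^+\|^2=O(1).
\end{equation}
The sample second moment matrix of any fixed linear function of $w_t$ lies between $1-\eta$ and $1+\eta$ times its variance. For large $T$, therefore, $\la Y_t^-,Y_t^-\ra$ and $\la Y_t^+,Y_t^+\ra$ are invertible, and $\hWf$ and $\hWf^{-1}$ are bounded.

\medskip\noindent{\em The state.}
Let $b$ be any matrix with $\ell(b)\le\ell(\beta)$, and put $D=\hWf(b-\beta)J$. Then $\hWf(Y_t^+-bY_t^-)=(\hWf N-D)w_t$, and $ND'=0$ by \eqref{eq:pop}. Hence
\begin{align*}
0\ge\ell(b)-\ell(\beta)&=\tr\big(D(I+R)D'\big)-2\tr\big(\hWf NRD'\big)\\
&\ge(1-\eta)\|D\|_F^2-2\eta\|\hWf N\|_F\|D\|_F .
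\end{align*}
It follows that $\|D\|_F=O(\eta)$, and so
\begin{equation}\label{eq:key}
\|(b-\beta)J\|_F=O(\eta).
\end{equation}
Because $\beta$ has rank at most $n$, we may take $b=\tilde\beta$. Multiplying by $S_f$ and using $JJ'=J_+J_+'$, we obtain for $\hKp=S_f\tilde\beta$
\begin{equation}\label{eq:K}
\|(\hKp-\Kp)J\|_F=\|(\hKp-\Kp)J_+\|_F=O(\eta).
\end{equation}

\medskip\noindent{\em The second moments.}
We have $(\hat x_t',y_t',\hat x_{t+1}')'=\hat Fw_t$ and $(x_t(p)',y_t',x_{t+1}(p)')'=Fw_t$, where
$$
\hat F=\begin{pmatrix}\hKp J\\ H\\ \hKp J_+\end{pmatrix},\qquad
F=\begin{pmatrix}\Kp J\\ H\\ \Kp J_+\end{pmatrix}.
$$
Let $\hat G=\hat F(I+R)\hat F'$ be the sample second moment matrix of the first vector, $G_p=FF'$ the variance of the second, and $G_\circ$ the variance of $(x_t',y_t',x_{t+1}')'$. All three matrices have the fixed dimension $2n+s$. Lemma~\ref{lem:state} gives $G_p\to G_\circ$, so that $\|F\|=O(1)$. By \eqref{eq:K}, $\|\hat F-F\|=O(\eta)$. Thus
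\begin{equation}\label{eq:G}
\hat G-G_p=O(\eta),\qquad G_p\to G_\circ .
\end{equation}
In particular $\la\hat x_t,\hat x_t\ra\to P>0$, so $\hKp=S_f\tilde\beta$ has rank $n$ for large $T$. Its rows then form a basis of the row space of $\tilde\beta$. Hence $\tilde\beta=\hOf\hKp$ for a unique $\hOf$, and $S_f\hOf\hKp=\hKp$ forces $S_f\hOf=I_n$. The factorization required in step 1 therefore exists.

\medskip\noindent{\em The system matrices.}
For a matrix $G$ with blocks $G_{ij}$, $1\le i,j\le3$, partitioned as above, define $\Phi(G)=(A,B,C)$ by
$$
C=G_{21}G_{11}^{-1},\qquad A=G_{31}G_{11}^{-1},\qquad
B=(G_{32}-G_{31}C')(G_{22}-CG_{12})^{-1}.
$$
These are the formulas of steps 2 and 3, so $\Phi(\hat G)=(\hat A,\hat B,\hat C)$ and $\Phi(G_p)=(A_p,B_p,C_p)$. Since $\ve_t$ is uncorrelated with $x_t$, \eqref{eq:ss} gives $\Phi(G_\circ)=(A_\circ,B_\circ,C_\circ)$, and at $G_\circ$ the two inverted matrices are $P>0$ and $\Omega>0$. The rational map $\Phi$ is therefore defined and Lipschitz continuous near $G_\circ$. Applying it to \eqref{eq:G} yields \eqref{eq:samp} and \eqref{eq:bias}. The convergence of $\hat C\hat A^j\hat B$ follows, as $pQ_T\to0$. \qed

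\medskip\noindent{\em Two variants.}
In his proof, \citet{Bauer2025} computes $\hKp$ as $\hOf^\dagger\hat\beta$, where $\hOf^\dagger=(\hOf'\hOf)^{-1}\hOf'$. This differs from $S_f\tilde\beta=\hOf^\dagger\tilde\beta$ by $\hOf^\dagger(\hat\beta-\tilde\beta)$. The matrix $\hOf^\dagger=S_f(\hOf\hOf^\dagger)$ has norm at most $\|S_f\|$, and \eqref{eq:key} holds for $b=\hat\beta$ as well as for $b=\tilde\beta$. So \eqref{eq:K}, and with it the theorem, holds for this version too.

In practice some of the sums end at $T-j$, for fixed $j\le f$, so that no data after time $T$ are used. Lemma~\ref{lem:gram} with $T-j$ in place of $T$ covers these ranges, so \eqref{eq:K} and \eqref{eq:G} hold for each of them. The estimates are then rational functions of finitely many matrices of the form $G_p+O(pQ_T)$, and the last step applies as before.

\end{appendices}

\begin{thebibliography}{16}

\bibitem[{An et~al.(1982)}]{An1982}
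An, H.-Z., Chen, Z.-G., Hannan, E.J., 1982.
\newblock Autocorrelation, autoregression and autoregressive approximation.
\newblock Annals of Statistics 10, 926--936.

\bibitem[{Bauer(2005)}]{Bauer2005}
Bauer, D., 2005.
\newblock Estimating linear dynamical systems using subspace methods.
\newblock Econometric Theory 21, 181--211.

\bibitem[{Bauer(2025)}]{Bauer2025}
Bauer, D., 2025.
\newblock Using subspace algorithms for the estimation of linear state space models for over-differenced processes.
\newblock arXiv:2502.09987.

\bibitem[{Bauer et~al.(1999)}]{BDS1999}
Bauer, D., Deistler, M., Scherrer, W., 1999.
\newblock Consistency and asymptotic normality of some subspace algorithms for systems without observed inputs.
\newblock Automatica 35, 1243--1254.

\bibitem[{Bercu and Touati(2008)}]{Bercu2008}
Bercu, B., Touati, A., 2008.
\newblock Exponential inequalities for self-normalized martingales with applications.
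\newblock Annals of Applied Probability 18, 1848--1869.

\bibitem[{Bunea et~al.(2011)}]{Bunea2011}
Bunea, F., She, Y., Wegkamp, M.H., 2011.
\newblock Optimal selection of reduced rank estimators of high-dimensional matrices.
\newblock Annals of Statistics 39, 1282--1309.

\bibitem[{Chatelin(1993)}]{Chatelin1993}
Chatelin, F., 1993.
\newblock Eigenvalues of Matrices.
\newblock John Wiley \& Sons.

\bibitem[{Cohen et~al.(2013)}]{Cohen2013}
Cohen, A., Davenport, M.A., Leviatan, D., 2013.
\newblock On the stability and accuracy of least squares approximations.
\newblock Foundations of Computational Mathematics 13, 819--834.

\bibitem[{Eckart and Young(1936)}]{Eckart1936}
Eckart, C., Young, G., 1936.
\newblock The approximation of one matrix by another of lower rank.
\newblock Psychometrika 1, 211--218.

\bibitem[{Hannan and Deistler(1988)}]{HanDei}
Hannan, E.J., Deistler, M., 1988.
\newblock The Statistical Theory of Linear Systems.
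\newblock John Wiley, New York.

\bibitem[{He et~al.(2025)}]{He2025}
He, J., Ziemann, I., Rojas, C.R., Qin, S.J., Hjalmarsson, H., 2025.
\newblock Finite sample analysis of open-loop subspace identification methods.
\newblock arXiv:2501.16639.

\bibitem[{Jedra and Proutiere(2020)}]{Jedra2020}
Jedra, Y., Proutiere, A., 2020.
\newblock Finite-time identification of stable linear systems: Optimality of the least-squares estimator.
\newblock arXiv:2003.07937.

\bibitem[{Larimore(1983)}]{Larimore1983}
Larimore, W.E., 1983.
\newblock System identification, reduced order filters and modeling via canonical variate analysis.
\newblock Proceedings of the American Control Conference, 445--451.

\bibitem[{Palma and Bondon(2003)}]{Palma2003}
Palma, W., Bondon, P., 2003.
\newblock On the eigenstructure of generalized fractional processes.
\newblock Statistics and Probability Letters 65, 93--101.

\bibitem[{Poskitt(2007)}]{Poskitt2007}
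Poskitt, D.S., 2007.
\newblock Autoregressive approximation in nonstandard situations: the fractionally integrated and non-invertible cases.
\newblock Annals of the Institute of Statistical Mathematics 59, 697--725.

\bibitem[{Tsiamis and Pappas(2019)}]{Tsiamis2019}
Tsiamis, A., Pappas, G.J., 2019.
\newblock Finite sample analysis of stochastic system identification.
\newblock arXiv:1903.09122.

\end{thebibliography}

\end{document}
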